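# Short Proofs of the Optimal Tradeoffs for the Canadian Traveller Problem with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the $k$-Canadian Traveller Problem ($k$-CTP) with a prediction of the blocked edges. Bampis, Escoffier and Xefteris determined the optimal tradeoff between consistency and robustness for deterministic algorithms. For randomized algorithms of consistency $1+\epsilon$ on path-disjoint graphs, they placed the optimal robustness between $k+k/\epsilon$ and $k+4k/\epsilon$.

We give a short, self-contained proof of these results. Both upper bounds come from one rule: discount the cost of the predicted path, then try paths from the cheapest to the most expensive. In the randomized case, each cost is also multiplied by an independent uniform random number. The resulting robustness is $k+k/\epsilon$, which is optimal and proves their conjecture.

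## 1 Introduction

The Canadian Traveller Problem of Papadimitriou and Yannakakis [11] models routing in a network whose map is known but whose links may fail. We work with the version $k$-CTP of Bar-Noy and Schieber [5], which limits the number of failures.

Formally, an agent has to walk from $s$ to $t$ in a known undirected graph with non-negative edge costs. A hidden set of at most $k$ edges is blocked, where $k\ge1$, and this set does not separate $s$ from $t$. The status of an edge is revealed when the agent visits one of its endpoints. The ratio of an algorithm on an instance is $ALG/OPT$, where $ALG$ is the cost of its walk and $OPT>0$ is the cost of a shortest unblocked path. For a randomized algorithm the ratio is $\mathbb E[ALG]/OPT$, and the adversary is oblivious.

Westphal [13] showed that the best deterministic ratio is $2k+1$, and that randomization cannot beat $k+1$. Bender and Westphal [6], with a correction by Shiri and Salman [12], attained $k+1$ on *path-disjoint* graphs, in which distinct $s$–$t$ paths meet only at $s$ and $t$. Angelopoulos et al. [1] proved the analogous bound for searching a star, by induction on the number of edges.

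Bampis, Escoffier and Xefteris [4] brought $k$-CTP into the learning-augmented framework of Lykouris and Vassilvitskii [10]. Their agent receives a set of at most $k$ edges that are predicted to be blocked. The *error* is the number of edges whose status is mispredicted. An algorithm is judged by its ratio under a correct prediction (*consistency*) and under an incorrect one (*robustness*).

### 1.1 Our Contribution

We reprove the main result of [4], namely the tradeoffs of its Theorems 1–4, and we keep the same numbering. As in [4], an $[a,b]$-competitive algorithm has ratio at most $a$ on instances with a correct prediction and at most $b$ on the others. We write $(a,b]$ when the first inequality is strict. Table 1 lists the bounds.

**Table 1.** Robustness at consistency $1+\epsilon$ (strict in the deterministic case).

| Setting | Bound | In [4] | Here |
|---|---|---|---|
| Deterministic, all graphs, $0<\epsilon\le 2k$ | Lower | $2k-1+4k/\epsilon$ | same (Theorem 1) |
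| | Upper | $2k-1+4k/\epsilon$ | same (Theorem 2) |
| Randomized, path-disjoint graphs, $0<\epsilon\le k$ | Lower | $k+k/\epsilon$ | same (Theorem 3) |
| | Upper | $k+4k/\epsilon$ | $k+k/\epsilon$ (Theorem 4) |

The algorithms of [4] run a prediction-free algorithm, keep track of its expenses, and interrupt it to try the predicted path. Their analysis branches on how that run ends. Our algorithms have neither a budget nor an interruption, and this shortens both upper bounds. Theorem 2 becomes a count of one-way trips. Theorem 4 follows from one inequality about two uniform random variables, and no longer relies on the algorithm of [6,12] or its analysis.

Theorem 4 also gives the bound conjectured in [4], where it is proved for $k=1$ and for uniform costs. We know of no earlier proof of the general case.

The lower bounds use the instances of [4]. Theorem 3 reduces to expanding a square. The argument for Theorem 1 is that of [4], included for completeness.

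Several ingredients have precedents. Scaling costs in favour of a predicted solution appears in mechanism design, in the work of Xu and Lu [14] and of Balkanski et al. [3]. Ranking items by scaled uniform variables is the basis of priority sampling [7]. Without the discount, our first path has the same distribution as the machine chosen by Koutsoupias's scheduling mechanism [8]. Weighting each instance by its optimal cost, as we do in Theorem 3, is a standard device in box search [9], and Angelopoulos et al. [2, Lemma 6] use it to bound a consistency–robustness tradeoff. None of these results is needed in our proofs.

## 2 Preliminaries

We first set up what the two algorithms share, and then what the two lower bounds share.

### 2.1 Explorations and notation

A path always means an $s$–$t$ path, and $c(P)$ is the cost of $P$. To *explore* $P$, the agent follows it from $s$. If it meets a blocked edge of $P$, it walks back to $s$ and the exploration *fails*. Otherwise it reaches $t$ and stops. So a failed exploration consists of two one-way trips and a successful one of a single trip, and each trip costs at most $c(P)$. Westphal's algorithm BACKTRACK [13] repeatedly explores a shortest path avoiding the blocked edges found so far.

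Let $P_{pred}$ be a shortest path avoiding the predicted edges, and let $c_{pred}$ be its cost. Under a correct prediction, $P_{pred}$ is unblocked and $c_{pred}=OPT$. If no path avoids the predicted edges, the prediction is necessarily wrong, and we let $P_{pred}$ be a shortest path of the graph.

### 2.2 Instances for the lower bounds

For $L>0$, the graph $\mathcal G^*(L)$ consists of the $k+1$ paths $s\,v_i\,t$, for $0\le i\le k$. The edge $v_it$ has cost $0$ and the edge $sv_i$ has cost $c_i$, where
$$c_0=L,\qquad c_1=\dots=c_k=1 .$$
In instance $I_j$ the blocked edges are the $k$ edges $v_it$ with $i\ne j$, so $OPT=c_j$. The prediction is always the blocked set of $I_0$. It is correct on $I_0$ and has error $2$ on the other instances. Let $ALG_j$ be the cost of an algorithm on $I_j$.

**Observation 1.** *For every deterministic algorithm there is a linear order $\prec$ on $\{0,\dots,k\}$ such that, for all $j$,*
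$$ALG_j\ \ge\ c_j+2\sum_{i\prec j}c_i. \tag{1}$$

*Proof.* Run the algorithm, answering "blocked" at each $v_i$ it visits. Until the first visit to $v_j$, this run coincides with the run on $I_j$, where that visit must take place. Order the indices by first visit. On $I_j$, the agent then goes to $v_i$ and back for every $i\prec j$ before it goes to $v_j$. ∎

## 3 Optimal tradeoffs between consistency and robustness

Section 3.1 treats deterministic algorithms and Section 3.2 randomized ones. In each, the lower bound comes first and is followed by a matching algorithm.

### 3.1 Deterministic algorithms

**Theorem 1.** *Let $\epsilon>0$. If a deterministic algorithm has ratio below $1+\epsilon$ whenever the prediction is correct, then it has ratio at least $2k-1+4k/\epsilon$ on some path-disjoint instance with error $2$.*

*Proof.* Take $L=2k/\epsilon$, and let $j$ be the last index in the order $\prec$. If $j=0$, then (1) gives $ALG_0\ge L+2k=(1+\epsilon)L$, contrary to the hypothesis. Hence $I_j$ has $OPT=1$, and (1) gives $ALG_j\ge 2k-1+2L$. ∎

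The matching algorithm is BACKTRACK, except that $P_{pred}$ competes at a fraction $\lambda$ of its true cost.

> **Algorithm 1: DISCOUNT**
>
> Set $\lambda=\epsilon/(2k)$. Repeat until $t$ is reached:
> 1. Let $F$ be the set of blocked edges found so far, and let $Q$ be a shortest path avoiding $F$.
> 2. If $P_{pred}$ avoids $F$ and $\lambda c_{pred}\le c(Q)$, explore $P_{pred}$. Otherwise explore $Q$.

**Theorem 2.** *Let $0<\epsilon\le 2k$. On every graph, DISCOUNT is $(1+\epsilon,\ 2k-1+4k/\epsilon]$-competitive.*

*Proof.* Each failure adds a new edge of the explored path to $F$. So no path is explored twice, there are at most $k$ failures, and there are at most $2k+1$ one-way trips.

In every round $c(Q)\le OPT$. Hence every trip costs at most $OPT$, except for at most two trips along $P_{pred}$, which cost at most $OPT/\lambda$ each. Since $\lambda\le1$,
$$ALG\le\Big(2k-1+\frac2\lambda\Big)OPT=\Big(2k-1+\frac{4k}{\epsilon}\Big)OPT .$$

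If the prediction is correct, then $P_{pred}$ always avoids $F$ and $c_{pred}=OPT$. By step 2, every other explored path costs less than $\lambda\,OPT$, and is therefore blocked. Thus $ALG<OPT+2k\lambda\,OPT=(1+\epsilon)OPT$. ∎

*Remark 1.* The algorithm need not know $k$. If $k_p\le k$ edges are predicted to be blocked, it may use $\lambda=\epsilon/\max\{\epsilon,2k_p\}$. The robustness bound holds because $\epsilon/(2k)\le\lambda\le1$. The consistency bound holds because a correct prediction allows at most $k_p$ failures, and $2k_p\lambda\le\epsilon$.

*Remark 2.* Our count covers the case where $P_{pred}$ is unblocked but not optimal. The analysis in the arXiv version of [4] omits this case, and its algorithm E-BACKTRACK can exceed the bound there. Take $k=\epsilon=1$, with edges $sa,ut,vt$ of cost $0$, edges $au,av$ of cost $1$, and an edge $st$ of cost $4$. Predict $sa$ to be blocked, and block whichever of $ut,vt$ is tried first. E-BACKTRACK fails once and then takes $st$, so its ratio is $6>5$. Theorem 2 shows that the tradeoff stated in [4] is nevertheless correct.

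### 3.2 Randomized algorithms

**Theorem 3.** *Let $\epsilon>0$. If a randomized algorithm has ratio at most $1+\epsilon$ whenever the prediction is correct, then it has ratio at least $k+k/\epsilon$ on some path-disjoint instance with error $2$.*

*Proof.* Take $L=k/\epsilon$ and let $R=\max_{j\ge1}\mathbb E[ALG_j]$. Fix the random choices of the algorithm, multiply (1) by $c_j$, and sum over $j$:
$$\sum_j c_j\,ALG_j\ \ge\ \sum_j c_j^2+2\sum_{i\prec j}c_ic_j\ =\ (L+k)^2 .$$
Taking expectations gives $(1+\epsilon)L^2+kR\ge (L+k)^2$. As $\epsilon L^2=kL$, this says that $R\ge k+L$. ∎

We turn to the algorithm. In a path-disjoint graph, list the $k+1$ shortest paths, or all the paths if there are fewer. If a set of at most $k$ edges does not separate $s$ from $t$, then the list contains a shortest path avoiding it. Indeed, $k$ edges cannot meet $k+1$ disjoint paths, and no unlisted path is cheaper than a listed one.

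Consequently the list contains an optimal path, and we may choose $P_{pred}$ in it. Write the list as $P_0=P_{pred},P_1,\dots,P_m$, where $m\le k$, and put $c_i=c(P_i)$.

> **Algorithm 2: RANDDISCOUNT**
>
> Set $\lambda_0=\epsilon/k$, and $\lambda_i=1$ for $i\ge1$.
> 1. Draw independent keys $X_0,\dots,X_m$, with $X_i$ uniform on $[0,\lambda_ic_i]$.
> 2. Explore the paths by increasing key, breaking ties arbitrarily, until $t$ is reached.

**Theorem 4.** *Let $0<\epsilon\le k$. On path-disjoint graphs, RANDDISCOUNT is $[1+\epsilon,\ k+k/\epsilon]$-competitive.*

*Proof.* Let $P_j$ be an optimal path in the list, with $j=0$ if the prediction is correct. For every $x\ge0$ we have $\lambda_ic_i\Pr(X_i\le x)\le x$. By independence, for $i\ne j$,
$$\lambda_ic_i\Pr(X_i\le X_j)\ \le\ \mathbb E[X_j]\ =\ \frac{\lambda_jc_j}{2}. \tag{2}$$
Since $P_j$ is unblocked, the agent pays at most $c_j$ on it. Any other path $P_i$ is explored only if $X_i\le X_j$, and it then costs at most $2c_i$. By (2),
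$$\mathbb E[ALG]\ \le\ c_j+\sum_{i\ne j}2c_i\Pr(X_i\le X_j)\ \le\ \Big(1+\sum_{i\ne j}\frac{\lambda_j}{\lambda_i}\Big)OPT .$$
If $j=0$, the factor is $1+m\epsilon/k\le1+\epsilon$, and this is at most $k+k/\epsilon$ because $\epsilon\le k$. If $j\ne0$, the factor is $m+k/\epsilon\le k+k/\epsilon$. ∎

Both guarantees are in expectation, as in the statement of Theorem 4 of [4]. The algorithm given there also meets its consistency bound for every outcome of its random choices, which we do not claim for RANDDISCOUNT.

Theorems 3 and 4 together determine the randomized tradeoff on path-disjoint graphs for all $0<\epsilon\le k$. At $\epsilon=k$ the discount disappears, and the same lines prove the prediction-free bound $k+1$ of [6,12].
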